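# Exact Minimax Risk and the Best Stationary Order of Trades for the State Price Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Option prices recorded during a day are correlated because the state price density (SPD) moves between trades. We study the covariance structure that Hlávka and Pešta attach to this movement, assuming Gaussian errors, equally spaced trade times and a continuum of strikes. For independently drawn contracts with a continuous positive density, we find the exact asymptotic minimax risk for the closing SPD over a Sobolev class, on an interior interval of strikes. The constant depends on the square root of the mean diagonal of the inverse covariance matrix. We also find the smallest constant over all stationary sequences of contracts. It is approached by short ladders of equally spaced strikes, and never by independent contracts.

*Keywords and Phrases:* state price density, covariance structure, general least squares, Pinsker constant, optimal design

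*JEL classification:* C13, C14, G13

Let $p$ be the state price density (SPD) of an asset at the close of a trading day. With zero interest rate, the European Call and Put with strike $x$ are then worth

$$f(x,\mathrm C)=\int(s-x)_+p(s)\,ds,\qquad f(x,\mathrm P)=\int(x-s)_+p(s)\,ds,\tag{1}$$

and both curves have second derivative $p$ (Breeden and Litzenberger, 1978). Earlier trades are priced by an earlier density. Hlávka and Pešta (2006, Section 4.2), following Härdle and Hlávka (2009), let this density perform a random walk. They insert the resulting covariance matrix $\Sigma$ into the Sobolev least squares estimator of Yatchew and Härdle (2006).

In this model no trade has a measurement error of its own, and every covariance depends on both strikes and times. The same contracts traded in another order therefore form a different experiment. We ask exactly how much one trade is worth, and which strikes, in which order, make it worth the most.

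For an SPD with $\beta$ derivatives, independent errors would give squared risk of order $n^{-2\beta/(2\beta+5)}$ (Stone, 1982). Here the order is $n^{-2\beta/(2\beta+3)}$, both for independent contracts and for the best stationary sequence. Our questions thus concern the leading constant, which we determine in both cases.

Exact constants of this kind go back to Pinsker (1980). For regression with independent errors, see Golubev and Nussbaum (1990) and Efromovich (1996). The results for dependent errors that we know let the correlation depend on the index of the observation (Efromovich, 1999; Yang, 2001) or on the design point (Schmidt-Hieber, 2014; Dette et al., 2018), but not on both. Kiefer and Wynn (1984) optimize the order of finitely many treatments under autoregressive errors. Dalderop (2020) proves asymptotic normality of a kernel estimator when the SPD varies smoothly in time. Ramakanth et al. (2024) schedule observations of finitely many correlated random walks, up to a factor depending on their covariance. We know of no exact constant for the present model.

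Section 1 describes the model. Section 2 computes the information in independent trades, and Section 3 gives their minimax risk. The best stationary order is found in Section 4. Appendix A states the quoted results and Appendix B contains all proofs.

## 1 Price Curves and Covariance Structure

Let the underlying take values in $\mathcal S=[s_-,s_+]$ and the strikes in $[0,1]$, where $s_-<0<1<s_+$. A contract is a point $z=(x,y)$ of $\mathcal Z=[0,1]\times\{\mathrm C,\mathrm P\}$, and $a_z$ is its payoff. Put

$$K(z,z')=\int_{\mathcal S}a_z(s)a_{z'}(s)\,ds .$$

Let $\mathcal H$ consist of the curves $z\mapsto\int a_zu$ with $u\in L_2(\mathcal S)$. The norm $\|f\|$ is the least $L_2$ norm of such a $u$, and the reproducing kernel is $K$.

The values of $u$ outside $[0,1]$ can produce any value and slope of the Call curve at 1 and of the Put curve at 0. Hence $\mathcal H$ is the space of pairs of $H^2[0,1]$ functions with a common second derivative $f''$, and its norm is equivalent to the $H^2$ norm. We identify $\phi\in C_c^\infty(0,1)$ with the pair $(\phi,\phi)$. This is the price curve of $\phi''$, and $\|\phi\|^2=\int(\phi'')^2$. We write $|e|$ for the dual norm of a functional $e$, and $\delta_z$ for evaluation at $z$.

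**Definition 1.1 (Trade-Time Model).** The trades are numbered backwards. Trade $j$ occurs $t_j/n$ before the close, where $t_j=j-\frac12$. We observe $z_j$ and

$$Y_j=f(z_j)+\varepsilon_j,\qquad j=1,\dots,n,$$

under these assumptions:

i) The law of $z_1,z_2,\dots$, called the design, does not depend on $p$.

ii) Given the contracts, $\boldsymbol\varepsilon$ is centered Gaussian with covariance

$$\Sigma=\frac{\sigma^2}{n}\Gamma,\qquad\Gamma_{ij}=(t_i\wedge t_j)K(z_i,z_j).$$

iii) The curve $f$ is given by (1) with $p\in\mathscr F$. Here $\mathscr F$ is the set of probability densities on $\mathcal S$ that belong to $H^\beta[0,1]$ and satisfy $\int_0^1(p^{(\beta)})^2\le L$ and $\int_{\mathcal S}p^2\le D^2$.

The integer $\beta\ge1$ and the constants $\sigma,L>0$ and $D>|\mathcal S|^{-1/2}$ are known.

Assumption ii) is the continuum form of equations (64)–(66) of Hlávka and Pešta (2006). The largest eigenvalue of $\Sigma$ has order $n$, so their consistency theorem, which requires bounded eigenvalues, does not cover it.

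For $g\in\mathcal H$ put $\mathbf g=(g(z_j))_{j\le n}$ and $J_n(g)=\mathbf g^\top\Gamma^{-1}\mathbf g$. The Fisher information in direction $g$ is $n\sigma^{-2}\mathsf EJ_n(g)$.

**Lemma 1.1 (Information as Energy).** *The matrix $\Gamma$ is invertible. Moreover, $J_n(g)$ is the least energy $\int_0^n\|\dot U_t\|^2dt$ of a path in $\mathcal H$ with $U_0=g$ and $U_{t_j}(z_j)=0$ for all $j\le n$.*

**Definition 1.2 (General Least Squares).** For $\bar D>0$, let $\tilde f$ minimize $(\mathbb Y-\mathbf g)^\top\Sigma^{-1}(\mathbb Y-\mathbf g)+\bar D^{-2}\|g\|^2$ over $\mathcal H$. For a functional $e$, put

$$V_n(e)=\min_{\alpha\in\mathbb R^n}\Big\{\alpha^\top\Sigma\alpha+\bar D^2\Big|e-\sum_j\alpha_j\delta_{z_j}\Big|^2\Big\}.$$

The normal equations show that $e(\tilde f)=\alpha^\top\mathbb Y$ for the minimizing $\alpha$. Given the contracts, $e(\tilde f)$ therefore has variance at most $V_n(e)$ and squared bias at most $(D/\bar D)^2V_n(e)$.

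## 2 Information in Independent Trades

In Sections 2 and 3, the contracts are i.i.d. with a fixed continuous positive density $\varrho$ on $\mathcal Z$. Throughout the paper, $I\subset(0,1)$ is a fixed compact interval of positive length.

The number $1/(\Sigma^{-1})_{jj}$ is the variance of the $j$-th error given all the others. It takes over the role of the missing measurement error.

**Theorem 2.1 (Precision of One Trade).** *The limit*

$$m(z)=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\mathsf E\big[(\Gamma^{-1})_{jj}\,\big|\,z_j=z\big]$$

*exists uniformly on $\mathcal Z$. It is continuous and satisfies $0<m(z)\le2/K(z,z)$.*

The precision supplied per unit of strike is

$$\mu(x)=\varrho(x,\mathrm C)m(x,\mathrm C)+\varrho(x,\mathrm P)m(x,\mathrm P).$$

For $\varphi\in C_c^\infty(\mathbb R)$ and $x_0\in I$, write $\varphi_h(x)=\varphi\{(x-x_0)/h\}$ and $e_\varphi(g)=-\int\varphi_hg''$.

**Theorem 2.2 (Square Root Law).** *Fix $\varphi\ne0$ and $\bar D$. If $h\to0$ and $nh^2\to\infty$, then uniformly in $x_0\in I$,*

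$$\mathsf EJ_n(\varphi_h)\sim\sqrt{\mu(x_0)}\int(\varphi_h')^2,\qquad\mathsf EV_n(e_\varphi)\sim\frac{\sigma^2}{n\sqrt{\mu(x_0)}}\int(\varphi_h')^2.$$

At these scales the trades carry the same information as an observation of $f'$ in white noise of intensity $\sigma^2/(n\sqrt\mu)$. Up to a constant, $f'$ is the state price distribution function.

*Remark 2.1.* By Lemma 1.1, the trades are point obstacles to a path. The proof replaces them by a potential term $\int\mu U_t^2$. This idea comes from the homogenization of perforated domains (Cioranescu and Murat, 1982).

## 3 Application to the State Price Density

For a given design, the minimax risk is

$$R_n=\inf_{\hat p}\sup_{p\in\mathscr F}\mathsf E\int_I(\hat p-p)^2 .$$

Put $Q(u)=u^2(1-u^\beta)^2$ on $[0,1]$. For $\Omega>0$, define

$$\begin{aligned}\mathcal R_n(\Omega)&=\min_{h>0}\Big\{Lh^{2\beta}+\frac{\sigma^2\Omega}{\pi nh^3}\int_0^1Q\Big\}\\&=\frac{2\beta+3}{3}\,L^{\frac3{2\beta+3}}\left(\frac{\beta\sigma^2\Omega}{\pi(\beta+3)(2\beta+3)\,n}\right)^{\frac{2\beta}{2\beta+3}}.\end{aligned}\tag{2}$$

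**Theorem 3.1 (Exact Risk for Independent Trades).** *For i.i.d. contracts with a continuous positive density,*

$$R_n\sim\mathcal R_n(\Omega_\varrho),\qquad\Omega_\varrho=\int_I\mu(x)^{-1/2}dx .$$

*For every $\epsilon>0$, a kernel smoother of $\tilde f''$, with suitable $\bar D$, is asymptotically within the factor $1+\epsilon$ of this risk.*

## 4 Order of the Trades

We now allow every stationary sequence of contracts, with a law that may depend on $n$.

For a finitely supported probability $F$ on $(0,\infty)$, put $\gamma_F(u)=\int(2-2\cos u\Delta)\,dF(\Delta)$. Define

$$\varkappa_\beta=\inf_F\frac{\int_0^1Q\gamma_F^{-1/2}}{\int_0^1Q},\qquad d(x)=\min(x-s_-,\,s_+-x),\qquad\Omega_0=\frac1{\sqrt3}\Big(\int_Id\Big)^{3/2}.$$

The number $\varkappa_\beta$ depends on $\beta$ alone. At strike $x$, the smaller of the two values $K(z,z)$ is $d(x)^3/3$.

**Definition 4.1 (Ladder Design).** Fix $F$, an integer $B\ge3$, a small $h>0$, and a continuous density $\varrho_1$ with compact support in $(0,1)\times\{\mathrm C,\mathrm P\}$. The trades come in independent blocks of length $B$. In each block:

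i) $(x,y)\sim\varrho_1$ and $\Delta\sim F$ are drawn independently;

ii) the first $B-1$ contracts are $(x+j\Delta h,y)$, $j=0,\dots,B-2$;

iii) the last contract is independent and uniform on $\mathcal Z$.

A uniform shift of the block boundaries makes the sequence stationary.

**Theorem 4.1 (Best Stationary Design).** *In the model of Definition 1.1,*

$$\inf_{\text{stationary designs}}R_n\sim\mathcal R_n(\varkappa_\beta\Omega_0).$$

*The constant is approached by ladder designs with $h\asymp n^{-1/(2\beta+3)}$, large $B$ and nearly optimal $F$. Their starting density $\varrho_1$ approximates the density proportional to $d$ on $I$ that uses Puts below the midpoint of $\mathcal S$ and Calls above it.*

**Corollary 4.2 (Independent Order Is Never Best).** *We have $\frac12\le\varkappa_\beta<2^{-1/2}$, whereas $\Omega_\varrho\ge2^{-1/2}\Omega_0$ for every continuous positive density $\varrho$.*

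## 5 Conclusion

Under the trade-time covariance, the value of an independently drawn trade is set by how well the other trades predict its error. Theorems 2.2 and 3.1 turn this into an exact risk. Theorem 4.1 separates the best stationary design into a choice of strikes, which is explicit, and a choice of steps between consecutive strikes, which on the scale $h$ depends only on the smoothness.

We have no closed form for $m$ or $\varkappa_\beta$. The results do not cover irregular trade times, additional quotation noise, or designs that are nonstationary or react to prices.

## A Used theorems

**Theorem A.1 (Minimal Interpolation; Aronszajn, 1950).** *Suppose that evaluation at $n$ points maps a reproducing kernel Hilbert space onto $\mathbb R^n$. Then the Gram matrix $\Gamma$ is invertible, and the least squared norm of an interpolant of $v$ is $v^\top\Gamma^{-1}v$.*

**Theorem A.2 (Intermediate Space; Lions and Magenes, 1972, Chapter 1).** *If a positive self-adjoint operator on $L_2[0,1]\oplus\mathbb R^2$ has domain $H^2[0,1]\oplus\mathbb R^2$, then its square root has domain $H^1[0,1]\oplus\mathbb R^2$, with equivalent norms. Any equivalent inner product may be used on the underlying space.*

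## B Proofs

Constants $C$ do not depend on $n$, $x_0$, or the auxiliary parameters $B,\ell,\tau,\epsilon,A$. The symbols $O$ and $o$ refer to $n\to\infty$ with these parameters fixed. They are uniform in $x_0\in I$ and over blocks. We write $\hat\varphi(\xi)=\int e^{-i\xi s}\varphi(s)\,ds$.

*Proof of Lemma 1.1.* Paths on $[0,B]$ with $U_0=0$, normed by their energy, have reproducing kernel $(t\wedge t')K$. If also $U_B=0$, the kernel is $(t\wedge t'-tt'/B)K$. Call the two Gram matrices at the first $B$ trades $\Gamma$ and $\Gamma^\circ$.

Multiply the constant curve $1\in\mathcal H$ by tent functions of half-width $\frac12$ centered at the $t_j$. These paths interpolate any $v$ with energy $c_1\sum v_j^2$, where $c_1=4\|1\|^2$. Theorem A.1 gives

$$\Gamma^{-1}\preceq(\Gamma^\circ)^{-1}\preceq c_1\mathbf I.\tag{3}$$

Now take $B=n$ and apply Theorem A.1 to $g-U_t$. □

### B.1 Auxiliary results

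Let $\varrho$ be a continuous positive density. Choose functions $\vartheta_k$ that are orthonormal in $L_2(\varrho)$ and form an orthogonal basis of $\mathcal H$. Put $\nu_k^2=\|\vartheta_k\|$, so that $K=\sum\nu_k^{-4}\vartheta_k\otimes\vartheta_k$.

By Theorem A.2, $\sum\nu_k^2g_k^2$ is equivalent to the squared $H^1$ norm of $g=\sum g_k\vartheta_k$. For $N\ge1$ we have $N\sup g^2\le C(\|g\|_{H^1}^2+N^2\|g\|_{L_2}^2)$. By duality,

$$\sum_k\vartheta_k(z)^2\min(\nu_k^{-2},N^{-2})\le C/N.\tag{4}$$

We can thus choose $c_0>0$ such that $G=c_0\sum\nu_k^{-2}\vartheta_k\otimes\vartheta_k$ satisfies $G(z,z)\le1$. With $e_k=e(\vartheta_k)$, we use three Hilbert norms on functionals:

$$|e|^2=\sum\nu_k^{-4}e_k^2,\qquad|e|_G^2=c_0\sum\nu_k^{-2}e_k^2,\qquad|e|_0^2=\sum e_k^2.$$

They are dual to the norms of $\mathcal H$, of $H^1$ (up to equivalence), and of $L_2(\varrho)$. In particular,

$$|\delta_{(x,y)}-\delta_{(x',y)}|_G^2\le C|x-x'|.\tag{5}$$

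The *correction* of $e$ at $z$ is $e^z=e-\langle e,\delta_z\rangle_G\delta_z$. It is a relaxed step of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). For $z\sim\varrho$ we have $\mathsf E\langle e,\delta_z\rangle_G^2=c_0^2|e|^2$. Since $|\delta_z|_G\le1$, it follows that

$$\mathsf E|e^z|_G^2\le|e|_G^2-c_0^2|e|^2,\qquad\mathsf E|e^z|^2\le C|e|^2.\tag{6}$$

**Lemma B.1 (Profiles).** *Let $A_0,A_1\ge0$ be even continuous functions of polynomial growth, and let $\varphi\in C_c^\infty(\mathbb R)$. Over $\Phi\in C_c^\infty([0,\infty)\times\mathbb R)$ with $\Phi(0,\cdot)=\varphi$,*

$$\inf_\Phi\iint\big(A_0^2|\hat\Phi|^2+A_1^2|\partial_t\hat\Phi|^2\big)\,d\xi\,dt\le\int A_0A_1|\hat\varphi|^2d\xi .$$

*Proof.* The choice $\hat\Phi=\hat\varphi\exp\{-t(A_0+\epsilon)/(A_1+\epsilon)\}$ costs at most $\int(A_0+\epsilon)(A_1+\epsilon)|\hat\varphi|^2$. It belongs to $H^1(\mathbb R_+;H^s(\mathbb R))$ for every $s$. Subtract one fixed admissible profile. The difference has zero trace at $t=0$, so it is a limit in this space of functions in $C_c^\infty((0,\infty)\times\mathbb R)$. Let $\epsilon\to0$. □

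The next lemma turns weights that are right on average into an estimator with small bias.

**Lemma B.2 (From Blocks to an Estimator).** *Let $h\to0$ and $nh^2\to\infty$. Suppose that the trades form independent blocks of length $B$, a multiple of $\ell$, where block $i\ge0$ occupies the times $[iB,(i+1)B]$. Suppose that every $\ell$-th contract, called reserved, has density $\varrho$ and is independent of all the others.*

*Give the unreserved trades of block $i$ weights $\alpha_j$ depending only on the unreserved contracts of that block. Let $r_i=\sum\alpha_j\delta_{z_j}$, and for $t$ in the block let $\eta_t$ be the part of this sum with $t_j>t$.*

*Let $\bar e_0=e,\bar e_1,\dots$ be deterministic functionals, and put $\chi_i=\bar e_i-\bar e_{i+1}-\mathsf Er_i$. Assume that $\bar e_i$ and the weights vanish after $O(h^{-2})$ blocks, and that*

$$|\bar e_i|=O(h^{1/2}),\qquad\mathsf E|\eta_t|=O(h),\qquad|\chi_i|_0^2=o(h).$$

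*Then*

$$\{n\mathsf EV_n(e)\}^{1/2}\le\sigma\Big(B\sum_i|\bar e_i|^2+\int\mathsf E|\eta_t|^2dt\Big)^{1/2}+C\Big(\ell\sum_i\mathsf E|r_i|_G^2\Big)^{1/2}+o(h^{-1/2}).$$

*Proof.* Define a process $\zeta_t$ starting from zero. At the start of block $i$, add $(\mathsf Er_i-r_i)+\chi_i$. At each reserved trade, replace $\zeta$ by its correction and give that trade the weight $\langle\zeta,\delta_{z_j}\rangle_G$. For $t$ in block $i$,

$$e_t:=e-\sum_{t_j<t}\alpha_j\delta_{z_j}=\bar e_{i+1}+\eta_t+\zeta_t .$$

The term $\mathsf Er_i-r_i$ is centered and independent of the earlier $\zeta$. If $\zeta^+$ is the value after the addition, then

$$2\langle\chi_i,\zeta^+\rangle_G\le2c_0|\chi_i|_0|\zeta^+|\le2|\chi_i|_0^2+\tfrac12c_0^2|\zeta^+|^2.$$

So the addition raises $\mathsf E|\zeta|_G^2$ by at most $\mathsf E|r_i|_G^2+2|\chi_i|_0^2+\frac12c_0^2\mathsf E|\zeta^+|^2$.

By (6), each correction lowers it by at least $c_0^2\mathsf E|\zeta|^2$, and $\zeta^+$ is the input of the next correction. Every value of $\zeta$ is the input or output of a correction and is held for time at most $\ell$. Summing, and using the second part of (6), we obtain

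$$Z:=\int_0^\infty\mathsf E|\zeta_t|^2dt\le C\ell\sum_i\mathsf E|r_i|_G^2+o(h^{-1}).$$

For large $n$ we have $e_t=\zeta_t$ on $[n/2,n]$. Choose a deterministic $T$ in this interval with $\mathsf E|e_T|^2\le2Z/n$, and keep only the weights with $t_j<T$. Then

$$V_n(e)\le\frac{\sigma^2}n\int_0^T|e_t-e_T|^2dt+\bar D^2|e_T|^2 .$$

The cross terms between $\bar e_{i+1}$ and $\eta_t$ have total expectation $O(h^{-2}h^{1/2}h)=o(h^{-1})$. The triangle inequality finishes the proof. □

### B.2 Independent trades

*Proof of Theorem 2.1.* On a block of length $B$, put $\Gamma^\tau=\Gamma+\tau(G(z_i,z_j))_{i,j}$. For $\ell\in\{2,3,\dots,\infty\}$, delete from $\Gamma^\circ$ and $\Gamma^\tau$ the rows and columns with index divisible by $\ell$ (none if $\ell=\infty$). Invert and pad with zeros to obtain $M^{\circ,\ell}$ and $M^{\tau,\ell}$. By (3),

$$0\preceq M^{\tau,\ell}\preceq M^{\circ,\ell}\preceq M^{\circ,\infty}\preceq c_1\mathbf I .$$

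For each of these matrices put $m_B(z)=B^{-1}\sum_j\mathsf E[M_{jj}\mid z_j=z]$, with the same superscripts.

i) *Pointwise limit.* The entry $M^{\circ,\infty}_{jj}$ is the least energy of a path that vanishes at both ends, equals 1 at trade $j$, and equals 0 at the other trades. Such a path can be extended by zero. The conditional mean of the entry is therefore nonincreasing in the number of trades on either side of $j$. It has a limit $m(z)$ as both numbers grow, and $m_B^{\circ,\infty}\to m$ pointwise.

Put $\psi_z=K(\cdot,z)/K(z,z)$. The path equal to $\psi_{z_j}$ times a tent of half-width 1 shows that $m(z)\le2/K(z,z)$.

ii) *Equicontinuity.* Let $X_t(e)$ be the centered Gaussian field with covariance $(t\wedge t')\langle e,e'\rangle+\tau\langle e,e'\rangle_G$. For a retained index $j$, let $s_j(e)$ be the standard deviation of $X_{t_j}(e)$ given the other retained values $X_{t_i}(\delta_{z_i})$. This seminorm does not depend on $z_j$, and $M^{\tau,\ell}_{jj}=s_j(\delta_{z_j})^{-2}$.

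Correct $e$ successively at the retained trades among $j-1,j-2,\dots,1$. Let $e_t$ be the result after the corrections in $(t,t_j)$. The correction coefficients define a linear predictor with error variance $\int_0^{t_j}|e_t|^2dt+\tau|e_0|_G^2$. By (6),

$$\mathsf Es_j(e)^2\le C(1+\tau)|e|_G^2 .$$

The field behind $\Gamma^\circ$ arises by conditioning the field with $\tau=0$ on its values at time $B$. It therefore obeys the same bound with $\tau=0$.

Since $s_j(\delta_z)\ge c_1^{-1/2}$, inequality (5) makes all the functions $m_B$ Hölder continuous of order $\frac12$. The constants are independent of $B$ and $\ell$, and those for $m_B^{\circ,\ell}$ do not involve $\tau$. Jensen's inequality gives $m_B^{\circ,\infty}\ge1/C$. Thus the convergence in i) is uniform, and $m$ is continuous and positive.

iii) *Traces.* The entries of $\Gamma^\tau-\Gamma^\circ$ are $t_it_jK(z_i,z_j)/B+\tau G(z_i,z_j)$. Expand both kernels in the $\vartheta_k$. By (4) and its integral over $z$, the terms with $\nu_k\le\sqrt B$ have total rank at most $C\sqrt B$. The other terms have total trace at most $C(1+\tau)\sqrt B$.

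For matrices with inverse at most $c_1\mathbf I$, adding a positive semidefinite matrix lowers the trace of the inverse by at most $c_1$ times its rank. It also lowers it by at most $c_1^2$ times its trace. Deleting an index changes the padded inverse by rank one. Hence

$$\operatorname{tr}(M^{\circ,\ell}-M^{\tau,\ell})\le C(1+\tau)\sqrt B,\qquad\operatorname{tr}(M^{\circ,\infty}-M^{\circ,\ell})\le c_1B/\ell .$$

Now $\int m_B\varrho=B^{-1}\mathsf E\operatorname{tr}M$, and nonnegative equicontinuous functions with small integrals are uniformly small. Applying this to the two differences gives

$$\limsup_{B\to\infty}\sup_z|m_B^{\tau,\ell}(z)-m(z)|\le\epsilon_\ell,\tag{7}$$

where $\epsilon_\ell$ does not depend on $\tau$, tends to zero as $\ell\to\infty$, and vanishes for $\ell=\infty$. The case $\tau=0$, $\ell=\infty$ proves the theorem. □

*Proof of Theorem 2.2.* Take a profile $\Phi$ as in Lemma B.1. Put $w=\sqrt{\mu(x_0)}$ and

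$$g_t(x)=\Phi\big(wh^2t,(x-x_0)/h\big).\tag{8}$$

This path lives on $O(h^{-2})$ blocks and on a strike interval of length $O(h)$. With $E_\Phi=\iint\{\Phi^2+(\partial_t\Phi'')^2\}$, scaling gives

$$\iint\{(\dot g'')^2+w^2g^2\}=wE_\Phi/h.\tag{9}$$

Lemma B.1 with $A_0=1$ and $A_1=\xi^2$ gives $\inf E_\Phi\le\int(\varphi')^2$.

i) *Upper bound for $J_n$.* On each block put $v_j=g_{t_j}(x_j)$. Let $W$ be the least-energy path with these values that vanishes at the ends of the block. Then $g-W$ is admissible in Lemma 1.1.

The energy of $W$ on the block is $v^\top M^{\circ,\infty}v$. Its off-diagonal terms have expectation $O(h^2)$, because two independent strikes must fall in the support. The diagonal terms, summed over the blocks, give

$$\mathsf E\int\|\dot W\|^2=\sum_y(\varrho\,m_B^{\circ,\infty})(x_0,y)\iint g^2+o(h^{-1}).$$

On each block $\int\dot W=0$ and $\dot g$ varies by $O(h^{5/2})$ in $\mathcal H$. By the Cauchy–Schwarz inequality, the total expected cross term is $o(h^{-1})$. Let $n\to\infty$, then $B\to\infty$, and minimize (9) over $\Phi$. This proves the upper bound for $\mathsf EJ_n(\varphi_h)$.

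ii) *Upper bound for $V_n$.* Reserve every $\ell$-th trade. Put

$$\tilde\mu=\sum_y(\varrho\,m_B^{\tau,\ell})(x_0,y),\qquad\bar e_i(f)=-\int g_{iB}f'',\qquad v_i=\frac{(g_{(i+1)B}-g_{iB})''}{B\tilde\mu}.$$

By (7), $\tilde\mu$ is bounded away from zero when $\ell$ and then $B$ are large. In block $i$, use the weights $\alpha=M^{\tau,\ell}\mathbf v$, where $\mathbf v=(v_i(x_j))_j$. They are $O(1)$ and vanish outside an event of probability $O(h)$. Thus $\mathsf E|\eta_t|=O(h)$. Also $|\bar e_i|^2\le\int g_{iB}^2=O(h)$.

The off-diagonal entries of $M^{\tau,\ell}$ contribute $O(h)\|f\|_{L_2}$ to $\mathsf Er_i(f)$. The diagonal entries contribute $B\int v_if\,m_B^{\tau,\ell}\varrho$. Replacing $m_B^{\tau,\ell}\varrho$ by its values at $x_0$ causes an error $o(h^{1/2})\|f\|_{L_2}$. Since $v_i$ annihilates affine functions, what remains is exactly $(\bar e_i-\bar e_{i+1})(f)$. So $|\chi_i|_0^2=o(h)$.

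On each block,

$$\int|\eta_t|^2dt+\tau|r_i|_G^2=\alpha^\top\Gamma^\tau\alpha=\mathbf v^\top M^{\tau,\ell}\mathbf v .$$

As in i), the expectations of the right side sum to $\tilde\mu^{-1}\iint(\dot g'')^2+o(h^{-1})$. Lemma B.2 yields

$$\{n\mathsf EV_n(e_\varphi)\}^{1/2}\le\sigma\Big(\iint\{g^2+\tilde\mu^{-1}(\dot g'')^2\}\Big)^{1/2}+C\Big(\frac{\ell}{\tau h}\Big)^{1/2}+o(h^{-1/2}).$$

Let $n$, $B$, $\tau$ and $\ell$ tend to infinity in this order. Then (7), (9) and minimization over $\Phi$ give the upper bound for $\mathsf EV_n(e_\varphi)$.

iii) *Lower bounds.* The definition of $V_n$ and the Cauchy–Schwarz inequality give

$$\Big\{\int(\varphi_h')^2\Big\}^2=e_\varphi(\varphi_h)^2\le\mathsf EV_n(e_\varphi)\,\big\{n\sigma^{-2}\mathsf EJ_n(\varphi_h)+\bar D^{-2}\|\varphi_h\|^2\big\}.$$

Since $\|\varphi_h\|^2=O(h^{-3})=o(n/h)$, both upper bounds are asymptotic equalities. □

### B.3 Minimax risk

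The lower bounds use a prior built on small cells, as in Golubev and Nussbaum (1990). Fix a continuous positive function $w(x,u)$ on $I\times[0,1]$ and a small $\epsilon>0$. Choose $\omega\in C_c^\infty(-\epsilon,1+\epsilon)$ with $0\le\omega\le1$ and $\omega=1$ on $[0,1]$.

For each $u\in(2\pi/A)\mathbb Z\cap[\epsilon,1)$, take the function

$$\varphi(s)=\sqrt{2/A}\;\omega(s/A)\,u^{-2}\cos us$$

and its sine counterpart. For $A$ large enough, given $\epsilon$,

$$\int(\varphi^{(j)})^2\le(1+3\epsilon)u^{2j-4},\qquad j\le\beta+2.\tag{10}$$

Pack $I$ with disjoint cells $x_c+Ah(-\epsilon,1+\epsilon)$. The functions $\phi(x)=h^{3/2}\varphi\{(x-x_c)/h\}$ are called *packets*. Their second derivatives, restricted to the cores $x_c+[0,Ah]$, are orthonormal. Put

$$\lambda_\phi=\frac{h^2w(x_c,u)}{u^2},\qquad\Lambda=\sum_\phi\frac{(1-u^\beta)^2}{\lambda_\phi},\qquad\Omega_w=\frac{\int_I\int_0^1Q/w}{\int_0^1Q}.$$

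By Riemann sums, for large $A$ and then small $h$,

$$\Big|\pi h^3\Lambda-\Omega_w\int_0^1Q\Big|\le C\epsilon.\tag{11}$$

**Lemma B.3 (Lower Bound).** *There is $c>0$ with the following property. If $h=cn^{-1/(2\beta+3)}$ and*

$$\sum_\phi(1-u^\beta)^2\lambda_\phi^{-2}\,\mathsf EJ_n(\phi)\le(1+C\epsilon)\Lambda,\tag{12}$$

*then $R_n\ge(1-C'\epsilon)\mathcal R_n(\Omega_w)$ for large $n$, uniformly over such designs.*

*Proof.* Let $p_0$ be the uniform density and $p_\theta=p_0+\sum\theta_\phi\phi''$. Take the $\theta_\phi$ independent, centered and Gaussian, with variances

$$v_\phi=\frac{\sigma^2(u^{-\beta}-1)}{n\lambda_\phi}.$$

Choose $c$ so that $h^{-2\beta}\sum v_\phi u^{2\beta}\to L/(1+4\epsilon)$.

The function $p_\theta$ integrates to one, and $\sup|p_\theta-p_0|=O_{\mathsf P}(h^\beta\sqrt{\log n})$. The $O(1/h)$ cells contribute independently to $\int(p_\theta^{(\beta)})^2$, each with variance $O(h^2)$. By (10) and Chebyshev's inequality, the event

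$$\mathcal A=\Big\{p_\theta\in\mathscr F,\ \sum\theta_\phi^2\le2\sum v_\phi\Big\}$$

has probability tending to one.

By Bessel's inequality on the cores, any $\hat p$ yields an estimator of $\theta$ with no greater loss. Project this estimator onto the ball appearing in $\mathcal A$. The projection does not increase the loss on $\mathcal A$. By the Gaussian fourth moment bound, the expected loss outside $\mathcal A$ is then $o(\sum v_\phi)=o(h^{2\beta})$. Thus $R_n$ is at least the Bayes risk for $\theta$, less $o(h^{2\beta})$.

The posterior variance of $\theta_\phi$ is at least

$$\Big\{\frac1{v_\phi}+\frac n{\sigma^2}J_n(\phi)\Big\}^{-1}\ge\frac{\sigma^2}n\Big[\frac{1-u^\beta}{\lambda_\phi}-\frac{(1-u^\beta)^2}{\lambda_\phi^2}\{J_n(\phi)-\lambda_\phi\}\Big],$$

where we used the tangent at $J_n(\phi)=\lambda_\phi$. Write $1-u^\beta=u^\beta(1-u^\beta)+(1-u^\beta)^2$ and apply (12). The Bayes risk is at least

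$$\sum v_\phi u^{2\beta}+(1-C\epsilon)\sigma^2\Lambda/n .$$

The choice of $c$, (11) and (2) complete the proof. □

*Proof of Theorem 3.1.* i) *Lower bound.* Take $w(x,u)=\sqrt{\mu(x)}$. Theorem 2.2 and (10) give $\mathsf EJ_n(\phi)\le(1+4\epsilon)\lambda_\phi$ for all packets when $n$ is large. Apply Lemma B.3 and let $\epsilon\to0$.

ii) *Upper bound.* Choose an even $\hat k_1\in C_c^\infty(-1,1)$ that equals 1 near zero, is uniformly within $\epsilon$ of $(1-|\xi|^\beta)_+$, and satisfies $|1-\hat k_1|\le(1+\epsilon)|\xi|^\beta$. Approximate $k_1$ in the Schwartz topology by $k\in C_c^\infty(\mathbb R)$ with the same moments of order below $\beta$. A close enough approximation satisfies $|1-\hat k|\le(1+2\epsilon)|\xi|^\beta$. Set

$$\hat p(x_0)=\frac1h\int k\Big(\frac{x-x_0}h\Big)\tilde f''(x)\,dx=-\frac{e_k(\tilde f)}h .$$

Extend $p|_{[0,1]}$ to the line by its Taylor polynomials of degree $\beta-1$ at the endpoints. For small $h$ this does not affect smoothing on $I$. Plancherel's identity, applied to $p^{(\beta)}1_{[0,1]}$, bounds the $L_2(I)$ norm of the smoothing bias by $(1+2\epsilon)\sqrt Lh^\beta$.

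Put $\mathcal V=h^{-2}\int_I\mathsf EV_n(e_k)\,dx_0$. By the bounds following Definition 1.2, the risk is at most

$$\big\{(1+2\epsilon)\sqrt Lh^\beta+(D/\bar D)\sqrt{\mathcal V}\big\}^2+\mathcal V.\tag{13}$$

Theorem 2.2 gives $\mathcal V\sim\sigma^2\Omega_\varrho(nh^3)^{-1}\int(k')^2$, and $\int(k')^2$ can be made arbitrarily close to $\pi^{-1}\int_0^1Q$. Take the minimizing $h$ in (2), then $\bar D$ large and $\epsilon$ small. □

### B.4 Stationary designs

We first record an approximation. Let $F_N$ be uniform on $\{1,\dots,N\}$. Then $\gamma_{F_N}\to2$ on $(0,1]$. Also $\gamma_{F_N}(u)\ge\sin^2(u/2)$, because $|\sin(u/2)|\le|\sin(ju/2)|+|\sin((j+1)u/2)|$ for every $j$. Dominated convergence gives

$$\int_0^1Q\,\{(1-t)\gamma_F+2t\}^{-1/2}\ge\varkappa_\beta\int_0^1Q,\qquad0<t\le1.\tag{14}$$

*Proof of Theorem 4.1.* We use three steps.

i) *An optimality condition.* This step follows the equivalence theorem of Kiefer and Wolfowitz (1960). Fix $\eta>0$ and consider $T(F)=\int Q(\gamma_F+\eta)^{-1/2}$. Its second derivatives along segments are bounded in terms of $\eta$. If $T(F)$ is within $\delta$ of the infimum, a step of size $\sqrt\delta$ shows that the derivative towards every point mass is at least $-C_\eta\sqrt\delta$.

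Put $w_2=(\gamma_F+\eta)^{1/2}$. For small $\delta$ we obtain $\int Qw_2^{-3}(2-2\cos u\Delta-\gamma_F)\le\eta\int Qw_2^{-3}$ for all $\Delta$. Define

$$c(\Delta)=\int_0^1Qw_2^{-3}\cos u\Delta\,du,\qquad c_-=\sup_\Delta\{-c(\Delta)\}\ge0 .$$

The inequality just obtained reads

$$2c(0)+2c_-\le\int_0^1Q/w_2.\tag{15}$$

Next put $w_1(x)=\sqrt3\,d(x)^{-1}(\int_Id)^{-1/2}$ and $w(x,u)=w_1(x)w_2(u)$. Since $\|\psi_z\|^2=1/K(z,z)\le3/d(x)^3$, we have

$$\int_Iw_1^{-1}=\Omega_0,\qquad\|\psi_z\|^2\le\Omega_0w_1(x)^3.\tag{16}$$

By (14), $\Omega_w\ge(1+\eta/2)^{-1/2}\varkappa_\beta\Omega_0$.

ii) *Lower bound.* We verify (12) for every stationary design. For a packet $\phi$, write $\lambda=\lambda_\phi$. Let $W$ be the piecewise linear path on $[0,\infty)$ with $W_0=0$ and $W_{t_j}=e^{-\lambda t_j}\phi(x_j)\psi_{z_j}$. Then $e^{-\lambda t}\phi-W_t$ is admissible in Lemma 1.1, and we bound its energy on the whole half-line.

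We have $\sup\phi^2=O(h^3)$, $\lambda\asymp h^2$ and $\langle\phi,W_t\rangle=O(h^3)$. Integration by parts shows that the cross term is $O(\lambda h^3)$. The first half-step of $W$ costs $O(h^3)$. Its later steps cost

$$e^{-2\lambda t_j}\big\{\|\phi(x_{j+1})\psi_{z_{j+1}}-\phi(x_j)\psi_{z_j}\|^2+O(\lambda h^3)\big\}.$$

Since $\sum_je^{-2\lambda t_j}\le1/(2\lambda)$, stationarity gives

$$\mathsf EJ_n(\phi)\le\frac\lambda2\|\phi\|^2+\frac1{2\lambda}\mathsf E\|\phi(x_2)\psi_{z_2}-\phi(x_1)\psi_{z_1}\|^2+O(h^3),$$

uniformly over designs. Collect the packets into the vector

$$\Theta(z)=\big((1-u^\beta)\lambda_\phi^{-3/2}\phi(x)\psi_z\big)_\phi ,$$

which takes values in a direct sum of copies of $\mathcal H$. By (10), the left side of (12) is at most

$$\tfrac12(1+3\epsilon)\Lambda+\tfrac12\mathsf E\|\Theta(z_2)-\Theta(z_1)\|^2+O(h^{-2}).\tag{17}$$

The vector $\Theta(z)$ vanishes outside the cells, and vectors from different cells are orthogonal. For two strikes in cell $c$ at distance $\Delta h$, with window values $\omega$ and $\omega'$,

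$$\langle\Theta(z),\Theta(z')\rangle=\frac{\omega\omega'\langle\psi_z,\psi_{z'}\rangle}{\pi h^3w_1(x_c)^3}\cdot\frac{2\pi}A\sum_u\frac{Q(u)}{w_2(u)^3}\cos u\Delta .$$

The second factor is $A$-periodic in $\Delta$. For large $A$ it is within $C\epsilon$ of $c(\Delta)$, uniformly for $|\Delta|\le A/2$. To see this, approximate $Qw_2^{-3}$ uniformly by a function in $C_c^\infty(0,1)$ and use Poisson summation.

Because $K\ge0$, we have $\langle\psi_z,\psi_{z'}\rangle\ge0$. By (16), the first factor therefore lies between 0 and $\{\Omega_0+o(1)\}/(\pi h^3)$. Using (15) and (11), we get for all $z,z'$

$$\|\Theta(z)-\Theta(z')\|^2\le\frac{\Omega_0}{\pi h^3}\{2c(0)+2c_-+C\epsilon\}\le(1+C\epsilon)\Lambda .$$

As $\Lambda\asymp h^{-3}$, (17) implies (12). Apply Lemma B.3, let $\epsilon\to0$, and then let $\eta\to0$.

iii) *Upper bound.* Consider a ladder design. Write $K_y(x)=K((x,y),(x,y))$, and assume that

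$$\mu_1(x)=\sum_y\varrho_1(x,y)/K_y(x)$$

is positive on $I$. Put $b(s)=\int(\Delta-|s|)_+dF(\Delta)$, so that $\hat b(\xi)=\gamma_F(\xi)/\xi^2$. After giving a small mass to $\Delta=1$, we may assume that $\hat b>0$ on $[-1,1]$.

We apply Lemma B.2 with $\ell=B$ and uniform $\varrho$, conditionally on the shift. The incomplete first block is ignored and time is counted from its end. This adds only $O(h)$ to the integral in the proof of that lemma.

Define $g$ by (8) with $w=\sqrt{\mu_1(x_0)}$. Put $\nabla f=f(\cdot+\Delta h)-f$ and

$$\mathcal E(v,f)=\iint\nabla v\,\nabla f\,dx\,dF(\Delta).$$

For compactly supported $v$, this form annihilates affine $f$. It thus has the same value on the Call and Put curves. Set

$$\bar e_i=h^{-2}\mathcal E(g_{iB},\cdot),\qquad v_i=\frac{g_{iB}-g_{(i+1)B}}{(B-2)w^2h^2},\qquad r_i(f)=\frac1{K_y(x_0)}\sum_j\nabla v_i(x_j)\nabla f(z_j).$$

The sum runs over the $B-2$ steps of the ladder in block $i$, with that ladder's type and step. Taylor's formula gives $\bar e_i=e_k$ for $k=b*\Phi(wh^2iB,\cdot)$. In particular, $\bar e_0=e_{b*\varphi}$ and $|\bar e_i|=O(h^{1/2})$.

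Near $x_0$, every contract of the ladder has density $\varrho_1(x_0,y)+o(1)$, given $\Delta$. Hence

$$\mathsf Er_i(f)=(B-2)w^2\mathcal E(v_i,f)+o(h^{1/2})\|f\|_{L_2},$$

which means that $|\chi_i|_0^2=o(h)$.

The weights are $O(1)$ and vanish outside an event of probability $O(h)$. Therefore $\mathsf E|\eta_t|=O(h)$, and (5) gives $\sum_i\mathsf E|r_i|_G^2=O(1)$. On that event, between ladder trades $j$ and $j+1$,

$$\eta_t=K_y(x_0)^{-1}\nabla v_i(x_j)\,\delta_{z_{j+1}}+O(h)$$

in the norm $|\cdot|$. At all other times in the block, $|\eta_t|=O(h)$. So block $i$ contributes $(B-2)w^2\mathcal E(v_i,v_i)+o(h)$ to $\int\mathsf E|\eta_t|^2dt$. Lemma B.2 and Plancherel's identity yield

$$\frac{nhw}{\sigma^2}\mathsf EV_n(e_{b*\varphi})\le\frac B{B-2}\cdot\frac1{2\pi}\iint\big(\hat b^2|\hat\Phi|^2+\gamma_F|\partial_t\hat\Phi|^2\big)+o(1).$$

By Lemma B.1, the double integral may be replaced by $\int\hat b\sqrt{\gamma_F}\,|\hat\varphi|^2$.

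Take $k_1$ from the proof of Theorem 3.1 and put $\hat\varphi_1=\hat k_1/\hat b$. Approximate $\varphi_1$ in the Schwartz topology by $\varphi\in C_c^\infty(\mathbb R)$ with the same moments of order below $\beta$. Then $k=b*\varphi$ satisfies $|1-\hat k|\le(1+2\epsilon)|\xi|^\beta$, so (13) applies. Since $\sqrt{\gamma_F}/\hat b=\xi^2/\sqrt{\gamma_F}$, we have, up to a factor arbitrarily close to one,

$$\mathcal V\le\frac B{B-2}\cdot\frac{\sigma^2}{\pi nh^3}\int_I\mu_1^{-1/2}\int_0^1Q\gamma_F^{-1/2}.$$

For the density described in the theorem, $\mu_1=w_1^2$ on $I$, so $\int_I\mu_1^{-1/2}=\Omega_0$. Continuous densities $\varrho_1$ approach this value. Take $B$ and $\bar D$ large, $F$ nearly optimal, and $h$ as the minimizer in (2) for $\Omega=\varkappa_\beta\Omega_0$. □

*Proof of Corollary 4.2.* Since $\gamma_F\le4$, we have $\varkappa_\beta\ge\frac12$.

The even extension of $Q1_{[0,1]}$ is nonzero and vanishes at the origin, so it is not positive definite. Hence $\int_0^1Q\cos u\Delta\,du<0$ for some $\Delta>0$. For small $s>0$,

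$$\int_0^1Q\,(2-2s\cos u\Delta)^{-1/2}du<2^{-1/2}\int_0^1Q .$$

Together with (14), this gives $\varkappa_\beta<2^{-1/2}$.

Finally, let $\bar\varrho$ be the marginal density of the strike. Theorem 2.1 gives $\mu\le6\bar\varrho/d^3$. By Hölder's inequality,

$$\Omega_\varrho\ge6^{-1/2}\int_Id^{3/2}\bar\varrho^{-1/2}\ge6^{-1/2}\Big(\int_Id\Big)^{3/2}=2^{-1/2}\Omega_0 .\qquad\square$$
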